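# Spurious Limits in the Adaptive Blind Separation of Two Dependent Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two dependent sources with a quadrantally symmetric, non-elliptical law can be separated locally by an adaptive rule tailored to that law. We ask whether the rule can be fixed in advance and be free of stable mixing limits. One explicit rule with two samples per update is locally stable for all these sources. However, under a standard normalization of the output scales, no rule with finitely many samples per update and finitely many running averages is both locally stable and free of mixing limits for all identifiable sources. For sources identifiable from their first $N$ angular harmonics we find the exact cost. A globally convergent whitening rule needs exactly $2r$ samples per update, where $r$ is the largest integer such that the product of the first $r$ primes is at most $2N$. This is about $2\log N/\log\log N$. If the rule must obey the usual parity conditions, the number rises to between $2N-6$ and $2N$.

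## I. Introduction and Background

In blind source separation we observe $X_t=\mathbf AS_t$, where $\mathbf A$ is an unknown invertible $2\times2$ matrix and the $S_t$ are independent copies of $S=[s_1\ s_2]^\intercal$. Equivariant adaptive algorithms [2] update an estimate of $\mathbf A^{-1}$ by

$$\mathbf B_t=\mathbf B_{t-1}-\mu\mathbf H(\mathbf B_{t-1}X_t)\mathbf B_{t-1},\tag{1}$$

with a small step size $\mu>0$. The aim is for $\mathbf C_t=\mathbf B_t\mathbf A$ to approach a *non-mixing* matrix, that is, an invertible diagonal or anti-diagonal one. All other invertible matrices are called *mixing*.

Moustakides, Salib and Basioti [1] showed that the two sources need not be independent. They assume *quadrantal symmetry*, meaning that the law of $S$ is unchanged when either coordinate changes sign. They also impose *parity conditions* on $\mathbf H$: its diagonal entries are even in each argument and its off-diagonal entries are odd. Their main result is the following.

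**Theorem 1.** *Let $f$ be a quadrantally symmetric pdf with the regularity assumed in [1]. Some $\mathbf H$ has a locally stable non-mixing equilibrium if and only if $f$ is not of the elliptical form $\omega(K_2s_1^2+K_1s_2^2)$ with $K_1,K_2>0$.*

*Proof.* See [1, Theorem 2]. ∎

The matrix $\mathbf H$ in that proof is built from the score function of $f$, which a blind user does not know. The theorem also says nothing about mixing equilibria, which may be stable too. This leads to our question. *Can the algorithm be chosen before the sources, so that a correct limit is stable and no wrong limit is? If one sample per update is not enough, how many are needed?*

## II. Proposed Algorithmic Scheme

We let each update use $m$ samples, and we call $m$ the *order* of the algorithm. Our results are as follows.

- Order two suffices for local stability on all non-elliptical sources (Theorem 2).
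- No finite order also excludes wrong limits, even with running averages (Theorem 3).
- For sources identifiable from $N$ harmonics we determine the least order of a whitening algorithm, with and without the parity conditions (Theorems 4 and 5). The two answers differ exponentially.

For independent sources, global convergence is known under conditions on the kurtosis or on similar functionals [3], [4]. Spurious solutions are known for particular contrasts [5], [6]. The closest negative result that we know is due to Mathis and Douglas [7]. They show that no single nonlinearity with a convergent Taylor series makes the natural gradient rule stable for all independent non-Gaussian sources. That result concerns local stability at order one.

For dependent sources, [8] and [9] prove identifiability under genericity conditions on a moment or cumulant tensor, and [10] estimates the symmetry axes of a planar law off-line. These works do not give globally convergent recursions. Our use of sparse Fourier spectra follows work on multi-reference alignment [11], [12], where low-order moments fail to identify such signals. The obstruction here is of a different kind, since statistics of order two already identify the solution (Remark 1). We know of no earlier lower bound on the order needed to avoid wrong limits.

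At time $t$ we take $m$ new observations and multiply each by $\mathbf B_{t-1}$. This gives a block of outputs $Z=(Z^1,\dots,Z^m)$. We also keep a vector $U_t\in\mathbb R^d$ of running averages, where $d=0$ is allowed. The recursion is

$$\begin{aligned}U_t&=U_{t-1}+\mu\big(\Psi(Z)-U_{t-1}\big),\\ \mathbf B_t&=\mathbf B_{t-1}-\mu\Big[\mathbf H(Z)+\sum_{l=1}^d\psi_l(Z)\mathbf\Gamma_l(U_{t-1})\Big]\mathbf B_{t-1}.\end{aligned}\tag{2}$$

The functions $\mathbf H$ and $\Psi=(\psi_1,\dots,\psi_d)$ are measurable and bounded on bounded sets. The $\mathbf\Gamma_l$ are $C^1$ matrix functions with zero diagonal. Thus (2) allows mini-batches, multi-sample kernel statistics, and finitely many nonlinearities combined with adaptive weights.

The diagonal of $\mathbf H$ sets the output scales. We assume throughout:

**A1.** The entries $h_{11},h_{22}$ depend on $Z^1$ only. For every quadrantally symmetric, smooth, compactly supported pdf, the equations $\mathsf E[h_{ii}(c_1s_1,c_2s_2)]=0$, $i=1,2$, have exactly one solution with $c_1,c_2>0$.

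Both diagonals simulated in [1], namely $z_i^2-1$ and $|z_i|-1$, satisfy A1.

A *whitening algorithm* has $d=0$ and

$$\mathbf H(Z)=Z^1(Z^1)^\intercal-\mathbf I-q(Z)\mathbf J,\qquad \mathbf J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\tag{3}$$

for a scalar function $q$. The classical rule of [2] has this form. For (3), the parity conditions say that $q$ changes sign when the same coordinate changes sign in all $m$ samples.

## III. Limits and Stability

### A. Identifiable Sources

From now on a *source* is a quadrantally symmetric vector $S$ with identity covariance. It need not have a density. With this scaling, elliptical sources become circular. A source is *identifiable* if the signed permutations are the only matrices $\mathbf Q$ for which $\mathbf QS$ is again a source. Otherwise the observations have several equally valid explanations, so we demand the absence of wrong limits only for identifiable sources.

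Write $s_1+is_2=\rho e^{i\varphi}$, and let $\mathbf R_\theta=e^{\theta\mathbf J}$ be the rotation by $\theta$. The $k$th *harmonic* of $S$ is the measure

$$\nu_k(A)=\mathsf E[e^{2ik\varphi};\ \rho\in A],\qquad A\subset(0,\infty).$$

Let $K(S)=\{k\ge1:\nu_k\ne0\}$.

**Lemma 1.** *A source is circular if and only if $K(S)$ is empty. It is identifiable if and only if $\gcd K(S)=1$.*

*Proof.* A law invariant under $S\mapsto-S$ is determined by its harmonics $\nu_k$, $k\geq 0$. It is quadrantally symmetric exactly when they are all real. Rotation by $\theta$ multiplies $\nu_k$ by $e^{2ik\theta}$, which proves the first claim.

If $\mathbf QS$ is a source, then $\mathbf Q$ is orthogonal. After changing the sign of a column we may take $\mathbf Q=\mathbf R_\theta$. Now $\mathbf R_\theta S$ is a source exactly when $4k\theta\in2\pi\mathbb Z$ for all $k\in K(S)$. This forces $\theta\in\frac\pi2\mathbb Z$ exactly when the gcd is one. ∎

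Let $\mathcal S_N$ be the class of sources for which $K(S)\cap\{1,\dots,N\}$ has gcd one. These classes increase with $N$, and their union is the set of all identifiable sources.

### B. Limit in the Mean

As in [1], we study the mean field, which describes the recursion for small $\mu$ [13]. In continuous time it is

$$\dot U=\mathsf E[\Psi]-U,\qquad \dot{\mathbf C}=-\Big[\mathsf E[\mathbf H]+\sum_l\mathsf E[\psi_l]\,\mathbf\Gamma_l(U)\Big]\mathbf C.\tag{4}$$

The expectations are over $m$ independent copies of $\mathbf CS$, with $\mathbf C$ invertible. An equilibrium is *stable* if all eigenvalues of its Jacobian have negative real parts. A *trap* is an asymptotically stable equilibrium at which $\mathbf C$ is mixing.

Our lower bounds use only smooth, compactly supported densities. For these, (4) is $C^1$, because a change of variables moves the dependence on $\mathbf C$ onto the density.

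For a whitening algorithm, define $\bar q(\mathbf C)=\mathsf E[q]$ and $v(\theta)=\bar q(\mathbf R_\theta)$. Right multiplication by $\mathrm{diag}(1,-1)$ maps trajectories to trajectories, so it suffices to consider $\det\mathbf C>0$.

**Lemma 2.** *Suppose $\bar q$ is $C^1$. The equilibria with $\det\mathbf C>0$ are the rotations $\mathbf R_\theta$ with $v(\theta)=0$. Moreover:*

1. *Such an equilibrium is stable if and only if $v'(\theta)<0$.*
2. *It is asymptotically stable if the zero is isolated and $v$ passes there from positive to negative values.*
3. *If $v$ has zeros and all of them are simple, then almost every trajectory converges to a stable equilibrium.*

*Proof.* Write $\mathbf C=\mathbf R_\theta\mathbf P$ with $\mathbf P$ positive definite. The equation $\dot{\mathbf C}=(\mathbf I-\mathbf C\mathbf C^\intercal+\bar q\mathbf J)\mathbf C$ becomes

$$\dot{\mathbf P}=\mathbf P-\mathbf P^3,\qquad\dot\theta=\bar q(\mathbf R_\theta\mathbf P).$$

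Each eigenvalue of $\mathbf P$ tends monotonically to one. This identifies the equilibria. The Jacobian there has eigenvalues $-2,-2,-2$ and $v'(\theta)$, which proves 1.

Next, $\dot\theta=v(\theta)+O(\|\mathbf P-\mathbf I\|)$. Fix small intervals around the zeros of $v$. Once $\mathbf P$ is close enough to $\mathbf I$, the sign of $\dot\theta$ outside these intervals is that of $v$. The intervals can be taken arbitrarily small. This proves 2, and under the hypothesis of 3 it shows that every trajectory converges. The trajectories converging to equilibria with $v'>0$ lie in stable manifolds of codimension one, which have measure zero. ∎

### C. Local Stability

All our algorithms are assembled from two families of statistics. Regard outputs as complex numbers, set $\zeta(z)=z^2/(1+|z|^2)$, and define

$$a_k(z,w)=\frac{\zeta(z)^k\,\overline{\zeta(w)}^{\,k}}{1+|z|^2+|w|^2},\qquad b_k(z,w)=\frac{\zeta(z)^k\,\zeta(w)^k}{1+|z|^2+|w|^2}.$$

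**Lemma 3.** *For two independent copies of $\mathbf R_\theta S$,*

$$\mathsf E[a_k]=x_k,\qquad\mathsf E[b_k]=x_ke^{4ik\theta}.$$

*Here $x_k\in[0,1]$ does not depend on $\theta$, and $x_k>0$ exactly when $k\in K(S)$. For copies of $\mathbf CS$, both expectations are $C^1$ in $\mathbf C$, with derivatives that are locally $O(k)$.*

*Proof.* Consider the real function

$$\ell_k(t)=\int\Big(\frac{\rho^2}{1+\rho^2}\Big)^ke^{-t\rho^2}\,d\nu_k(\rho).$$

For $z=\mathbf R_\theta S$ we have $\mathsf E[\zeta(z)^ke^{-t|z|^2}]=e^{2ik\theta}\ell_k(t)$. The identity $(1+u)^{-1}=\int_0^\infty e^{-t(1+u)}dt$ then gives both formulas, with $x_k=\int_0^\infty\ell_k(t)^2e^{-t}dt$. By uniqueness of the Laplace transform, $x_k=0$ exactly when $\nu_k=0$.

The gradients of $a_k$ and $b_k$, multiplied by $|z|$ in the first variable and by $|w|$ in the second, are bounded by a constant times $k$. Dominated convergence gives the last claim. ∎

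**Theorem 2.** *The whitening algorithm of order two with*

$$q=-\sum_{k\ge1}2^{-k}\,\mathrm{Im}\,b_k(Z^1,Z^2)\tag{5}$$

*satisfies the parity conditions. It makes every signed permutation stable for every non-circular source.*

*Proof.* Changing the sign of one coordinate conjugates $\zeta$, which gives parity. By Lemma 3, $v(\theta)=-\sum_k2^{-k}x_k\sin4k\theta$. At multiples of $\pi/2$ this vanishes, and its derivative there is $-4\sum_kk2^{-k}x_k<0$. Now apply Lemma 2. ∎

**Remark 1.** Rule (5) is the gradient of a kernel discrepancy between the output and its mirror image. Such discrepancies are standard [14] and have been used to learn symmetries [15]. The discrepancy $\sum_k2^{-k}x_k(1-\cos4k\theta)$ is the mean of a two-sample statistic. For an identifiable source it vanishes only at non-mixing rotations. Order two therefore carries all the information needed, and the lower bounds below are about dynamics alone.

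## IV. Unavoidable Traps

**Definition.** *An algorithm is **reliable** on a class of sources if, for every source in the class:*

- **R1.** *Some equilibrium with non-mixing $\mathbf C$ is stable.*
- **R2.** *There is no trap.*

*A whitening algorithm is **globally convergent** on the class if, for every source in it, all signed permutations are stable and almost every trajectory of (4) converges to one of them.*

Global convergence implies reliability, since a trap has an open basin. We prove lower bounds for the weaker property and upper bounds for the stronger one.

Let $p_1<p_2<\cdots$ be the primes, and define

$$r(N)=\max\{r:\ p_1p_2\cdots p_r\le2N\}.$$

By the prime number theorem, $r(N)\sim\log N/\log\log N$.

**Theorem 3.** *If an algorithm (2) of order $m$ with $d$ running averages is reliable on $\mathcal S_N$, then*

$$5(d+4)\lfloor m/2\rfloor\ge r(N).$$

*In particular, no algorithm (2) is reliable on all identifiable sources. An algorithm of order one cannot even satisfy R1 on $\mathcal S_1$.*

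*Proof.* See the Appendix. ∎

The idea is to choose $r(N)$ harmonics such that deleting any one of them creates an extra symmetry. If the correct solution is still stable after a deletion, then a rotated copy of it is stable too. That copy survives as a trap when the missing harmonic is restored with a small amplitude. A reliable algorithm must therefore lose its stability whenever any one harmonic vanishes. Finitely many polynomials of low degree in the amplitudes cannot arrange this.

The resulting failure is not limited to exceptional sources.

**Corollary.** *Suppose an algorithm (2) satisfies R1 for all identifiable sources. Then for every $M$ there is an identifiable source with a smooth density for which the algorithm has at least $M$ traps. The same holds for every source whose density is sufficiently $C^1$-close to it and supported in the same disc.*

*Proof.* See the end of the proof of Theorem 3. ∎

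## V. The Least Order of a Whitening Algorithm

For whitening algorithms the question has an exact answer.

**Theorem 4.** *For every $N$ there is a whitening algorithm of order $2r(N)$ that is globally convergent on $\mathcal S_N$. No whitening algorithm of smaller order is reliable on $\mathcal S_N$.*

*Proof.* See the Appendix. ∎

With Theorem 3, this shows that the least order of a reliable algorithm (2) with $d=0$, whitening or not, is $\Theta(\log N/\log\log N)$.

The algorithm in Theorem 4 turns the output in one fixed direction until it is caught at a solution. It therefore violates the parity conditions, and the next theorem shows that it has to when $N$ is large.

Let $\beta(N)$ be the least integer such that every $K\subset\{1,\dots,N\}$ with gcd one admits integers $n_k$ with

$$\sum_{k\in K}n_kk=1,\qquad\sum_{k\in K}|n_k|\le\beta(N).$$

**Theorem 5.** *There is a whitening algorithm of order $2\beta(N)$ that satisfies the parity conditions and is globally convergent on $\mathcal S_N$. No whitening algorithm of smaller order that satisfies them is reliable on $\mathcal S_N$. Furthermore, $N-3\le\beta(N)\le N$, and $\beta(N)\ge N-2$ for odd $N$.*

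*Proof.* See the Appendix. ∎

**Remark 2.** These theorems concern the mean field. We make no claim about the variance of the recursions. In the algorithm of Theorem 4, an unstable equilibrium can lie very close to the solution, so a very small step size may be needed.

## VI. Examples

The Gaussian mixture simulated in [1] is invariant under exchange of $s_1$ and $s_2$, so its odd harmonics vanish. It is separable in the sense of Theorem 1 but not identifiable, because its rotation by $45^\circ$ is also quadrantally symmetric.

Next, let $K(S)=\{2,3\}$, so that $S$ is identifiable. Rule (5) gives

$$v(\theta)=-\tfrac14x_2\sin8\theta-\tfrac18x_3\sin12\theta .$$

Then $v(\pi/4)=0$ and $v'(\pi/4)=-2x_2+\frac32x_3$. The $45^\circ$ mixture is thus a trap whenever $3x_3<4x_2$. With four samples we can instead use

$$q=-\mathrm{Im}\big[b_3(Z^1,Z^2)\,\overline{b_2(Z^3,Z^4)}\big].$$

This gives $v(\theta)=-x_2x_3\sin4\theta$, which has no trap for any amplitudes.

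The least orders in Theorem 4 grow slowly:

| $N$ | 1–2 | 3–14 | 15–104 | 105–1154 | 1155–15014 |
|---|---|---|---|---|---|
| Least order | 2 | 4 | 6 | 8 | 10 |

For $N=1155$, ten samples per update suffice. Under the parity conditions a whitening algorithm needs at least 2306.

## VII. Conclusion

Under quadrantal symmetry, one fixed adaptive rule is locally stable for all non-elliptical sources. Any rule of the form (2) with that property has traps on an open set of identifiable sources. For sources identifiable from $N$ harmonics the traps can be removed, and we found the exact order that whitening algorithms need for this.

Two questions remain open. One is the least order of a non-whitening algorithm with $d=0$ that obeys the parity conditions; our results place it between $r(N)/10$ and $2N$. The other is how far Assumption A1 can be relaxed.

## Appendix

### Test Sources

Fix a circular source density $f_0\in C_c^\infty(\mathbb R^2)$ that is positive for $1\le\rho\le2$. Let $\mathcal G$ be the infinite-dimensional space of functions $g\in C_c^\infty(1,2)$ with $\int g(\rho)\rho^3d\rho=0$. For a finite set $K$ of positive integers and nonzero profiles $g_k\in\mathcal G$, put

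$$f_\varepsilon=f_0+\sum_{k\in K}\varepsilon_k\,g_k(\rho)\cos2k\varphi,\qquad y_k=\varepsilon_k^2 .$$

There is $\eta>0$ such that $f_\varepsilon$ is the density of a source whenever all $y_k<\eta$. This source has $K(S)=\{k:\varepsilon_k\ne0\}$. We call $y$ an *interior point* if all its coordinates lie in $(0,\eta)$. We call it a *face point* if one coordinate is zero and the others lie in $(0,\eta)$.

**Lemma 4.** *(a) Given finitely many real $m$-linear forms $T$ on $C_c^\infty(\mathbb R^2)$, the profiles can be chosen so that each $T(f_\varepsilon,\dots,f_\varepsilon)$ is a polynomial in $y$ of degree at most $\lfloor m/2\rfloor$.*

*(b) Given a whitening algorithm of order $m$, the profiles can be chosen so that*

$$v(\theta)=\sum_{|\gamma|\le\lfloor m/2\rfloor}y^\gamma v_\gamma(\theta),$$

*where $v_\gamma$ is a trigonometric polynomial whose frequencies all have the form $4\sum_kn_kk$ with integers $|n_k|\le\gamma_k$.*

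*Proof.* (a) We use the standard Borsuk–Ulam argument for a product of spheres [16]. Let each $g_k$ range over the unit sphere of a $D$-dimensional subspace of $\mathcal G$. Each $T(f_\varepsilon,\dots,f_\varepsilon)$ is a polynomial in $\varepsilon$ of degree at most $m$. The coefficient of $\varepsilon^\gamma$ is continuous in the profiles, and it is multiplied by $(-1)^{\gamma_k}$ when $g_k$ changes sign.

Let $e$ be the total number of coefficients for which some $\gamma_k$ is odd. This number does not depend on $D$, so we may take $D>e$. Each of these coefficients is a section of a real line bundle over $(\mathbb{RP}^{D-1})^K$. The first Stiefel–Whitney class of that bundle is $\sum_{\gamma_k\text{ odd}}t_k$, in the cohomology ring $\mathbb F_2[t_k:k\in K]/(t_k^D:k\in K)$.

The top class of the direct sum of these bundles is a product of $e$ nonzero linear forms. It is a nonzero polynomial of degree $e<D$, so it is nonzero in the quotient ring. A bundle with nonzero top Stiefel–Whitney class has no nowhere-vanishing section [17, §4]. Hence all $e$ coefficients vanish for some choice of profiles.

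(b) The density of $\mathbf R_\theta S$ is

$$f_0+\tfrac12\sum_k\varepsilon_kg_k(\rho)\big(e^{2ik(\varphi-\theta)}+e^{-2ik(\varphi-\theta)}\big).$$

Expand the product of $m$ copies. For any profiles, $v$ is a trigonometric polynomial of degree at most $2m\max K$, and each factor $\varepsilon_k$ comes with a factor $e^{\pm2ik\theta}$. Apply (a) to the finitely many real Fourier coefficients of $v$, which are $m$-linear forms in the density. In a surviving monomial $y^\gamma$, the $2\gamma_k$ factors $e^{\pm2ik\theta}$ multiply to $e^{4in_kk\theta}$ with $|n_k|\le\gamma_k$. ∎

In the next two proofs we write $r=r(N)$ and use the set

$$K=\{k_1,\dots,k_r\},\qquad k_j=p_1\cdots p_r/p_j\le N.\tag{6}$$

We abbreviate $y_{k_j}$ to $y_j$. The set $K$ has gcd one, so interior points give sources in $\mathcal S_N$. All its elements other than $k_j$ are multiples of $p_j$.

### Proof of Theorem 3

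Put $L=5(d+4)$ and $n=\lfloor m/2\rfloor$. Suppose that $r>Ln$ and that R1 holds on $\mathcal S_N$. We construct a trap.

*Step 1: the data that decide stability.* Let $\mathbf C_0=\mathrm{diag}(c_1,c_2)$ be the solution given by A1 for $f_0$. Near any $\mathbf C$, use the local coordinate $\mathbf\Delta$ defined by $(\mathbf I+\mathbf\Delta)\mathbf C$. In the coordinates $(\mathbf\Delta,U)$, the system (4) depends on $\mathbf C$ and on the source only through the law of $\mathbf CS$.

At $\mathbf C_0$, list the $d+4$ entries of $\mathsf E[\mathbf H]$ and $\mathsf E[\Psi]$, and the four first derivatives of each with respect to $\mathbf\Delta$ at zero. These $L$ numbers are $m$-linear forms in the density. Together with $U$, they determine whether $(\mathbf C_0,U)$ is a stable equilibrium. By Lemma 4(a), we can choose the profiles for the set (6) so that they form a polynomial map $\Pi(y)\in\mathbb R^L$ of degree at most $n$.

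*Step 2: symmetries.* Call an orthogonal matrix $\mathbf Q$ *admissible* for $\varepsilon$ if it carries $f_\varepsilon$ to some $f_{\varepsilon'}$ with $\varepsilon'_k=\pm\varepsilon_k$ for all $k$. Since $\Pi$ depends only on $y$, the point $(\mathbf C_0\mathbf Q,U)$ is then a stable equilibrium for $f_\varepsilon$ exactly when $(\mathbf C_0,U)$ is.

Every signed permutation is admissible, because exchanging the coordinates multiplies $\cos2k\varphi$ by $(-1)^k$. If $y_j=0$, then $\mathbf R_\alpha$ with $\alpha=\pi/(2p_j)$ is also admissible. Indeed, for $i\ne j$,

$$\cos2k_i(\varphi-\alpha)=(-1)^{k_i/p_j}\cos2k_i\varphi .$$

*Step 3: locating the non-mixing equilibria.* The entries $\mathsf E[h_{ii}]$ at $\mathbf C_0$ are affine in $\varepsilon$, since $h_{ii}$ uses one sample. They are also even in each $\varepsilon_k$, so they are constant and therefore zero. By A1, $(c_1,c_2)$ is the only positive solution of the scale equations for every $f_\varepsilon$.

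A non-mixing matrix has the form $\mathbf D\mathbf Q$, with $\mathbf D$ positive diagonal and $\mathbf Q$ a signed permutation. The vector $\mathbf QS$ is again a test source, and the $\mathbf\Gamma_l$ have zero diagonal. Hence $\mathbf D=\mathbf C_0$ at any non-mixing equilibrium. By R1 and Step 2, for every interior point $y$ there is a $U$ such that $(\mathbf C_0,U)$ is a stable equilibrium.

*Step 4: a face point with the same data.* We claim that $\Pi(y^*)=\Pi(y')$ for some face point $y^*$ and some interior point $y'$. This is clear if $\Pi$ is constant.

Otherwise, let $\kappa\le L$ be the maximal rank of the Jacobian of $\Pi$ on $\mathbb R^r$. Choose a $\kappa\times\kappa$ minor $\mathcal M(y)$ that is not identically zero, and let $I$ be its set of columns. Then

$$\deg\mathcal M\le L(n-1)<r-L\le r-|I| .$$

So there is an index $j\notin I$ such that $y_j$ does not divide $\mathcal M$. Choose a face point $y^*$ with $y_j^*=0$ and $\mathcal M(y^*)\ne0$.

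Near $y^*$ the map $\Pi$ has constant rank $\kappa$. By the constant rank theorem, its level set through $y^*$ is locally a graph over the coordinates outside $I$. Increasing $y_j$ slightly along this level set gives the required $y'$.

*Step 5: the trap.* By Steps 3 and 4, some $(\mathbf C_0,U)$ is a stable equilibrium for the source at $y^*$. By Step 2, so is $(\mathbf C_0\mathbf R_\alpha,U)$. The matrix $\mathbf C_0\mathbf R_\alpha$ is mixing, since $0<\alpha\le\pi/4$.

Now give $\varepsilon_{k_j}$ a small nonzero value. By the implicit function theorem the equilibrium persists, and it remains stable and mixing. The source now belongs to $\mathcal S_N$, so R2 fails. This proves the inequality. Since $r(N)\to\infty$, no algorithm is reliable on all identifiable sources.

If $m=1$, take $N=1$. The map $\Pi$ is constant, so R1 would give a stable equilibrium $(\mathbf C_0,U)$ for $f_0$. But all the points $(\mathbf C_0\mathbf R_\theta,U)$ are then equilibria for $f_0$, so the Jacobian has a zero eigenvalue. This is a contradiction.

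For the Corollary, repeat the argument with more than $Ln$ distinct primes, all larger than $M$, in place of $p_1,\dots,p_r$. In Step 5, each of the matrices $\mathbf R_{i\alpha}$, $1\le i\le p_j-1$, is admissible and mixing. This gives at least $M$ stable mixing equilibria. The field (4) and its Jacobian depend continuously on the density in the $C^1$ norm, for supports in a fixed disc. Hence these equilibria persist under small perturbations. ∎

### Proof of Theorem 4

*Lower bound.* Let $m<2r$ and assume R1. Apply Lemma 4(b) to the set (6). The function $v$ has period $\pi/2$, so R1 and Lemma 2 give $v(0)=0$ and $v'(0)<0$ at every interior point.

As a polynomial in $y$, the slope $v'(0)$ is nonzero and has degree less than $r$. It is therefore not divisible by some $y_j$. Choose a face point with $y_j=0$ at which it does not vanish. By continuity, $v(0)=0$ and $v'(0)<0$ at that point.

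At this point all frequencies of $v$ are multiples of $4p_j$. Hence $\pi/(2p_j)$ is also a zero with negative slope. This zero persists for small $y_j>0$, and it is a trap for a source in $\mathcal S_N$.

*Upper bound.* We first note an elementary fact. A minimal subset of $\{1,\dots,N\}$ with gcd one has at most $r$ elements.

To see this, suppose it has $s\ge2$ elements. By minimality, each element can be assigned a prime that divides all the other elements but not that one. These primes are distinct. The element assigned the smallest of them is divisible by the other $s-1$, so it is at least $p_2\cdots p_s$. Thus $p_1\cdots p_s\le2N$.

Let $\mathcal K$ be the family of subsets of $\{1,\dots,N\}$ with gcd one and at most $r$ elements. For $K\in\mathcal K$ put $k_K=\min K$ and $x_K=\prod_{k\in K}x_k$. Define

$$q=\sum_{k\le N}\mathrm{Re}(a_k-b_k)-\lambda\sum_{K\in\mathcal K}\mathrm{Im}\Big[b_{k_K}\prod_{k\in K\setminus\{k_K\}}a_k\Big].$$

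The factors in each product are evaluated on disjoint pairs of samples, so $2r$ samples suffice. By Lemma 3, $v=V-\lambda W$, where

$$V(\theta)=\sum_{k\le N}x_k(1-\cos4k\theta),\qquad W(\theta)=\sum_{K\in\mathcal K}x_K\sin4k_K\theta .$$

For a source in $\mathcal S_N$, the fact above shows that $\sigma=\sum_{K\in\mathcal K}x_K$ is positive.

Let $\delta=\pi/(12N)$. For $K\in\mathcal K$, the function $\sum_{k\in K}(1-\cos4k\theta)$ vanishes only on $\frac\pi2\mathbb Z$. So there is $c>0$, depending only on $N$, that bounds all these functions from below on $[\delta,\frac\pi2-\delta]$. Fix

$$0<\lambda<\min(c,\tfrac12)/|\mathcal K| .$$

This choice does not depend on the source.

On $[\delta,\frac\pi2-\delta]$ we have $V\ge cx_K$ for each $K\in\mathcal K$, because $x_k\ge x_K$ for $k\in K$. Hence $V\ge c\sigma/|\mathcal K|$. Since $|W|\le\sigma$, we get $v>0$ on this interval.

On $[-\delta,\delta]$ we have $\cos4k\theta\ge\frac12$ for all $k\le N$. Also $k_K^2x_K\le\sum_{k\le N}k^2x_k$ for each $K$. Therefore

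$$v''(\theta)\ge\big(8-16\lambda|\mathcal K|\big)\sum_{k\le N}k^2x_k>0 .$$

Finally, $v(0)=0$, $v'(0)=-4\lambda\sum_Kk_Kx_K<0$, and $v(\pm\delta)>0$. By strict convexity, $v$ has exactly one other zero in $[-\delta,\delta]$, and its slope there is positive.

Since $v$ has period $\pi/2$, all its zeros are simple, and those with negative slope are exactly the multiples of $\pi/2$. Lemma 2 gives global convergence. ∎

### Proof of Theorem 5

*Upper bound.* Let $\mathcal B$ be the set of $n\in\mathbb Z^N$ with $\sum_kn_kk=1$ and $\sum_k|n_k|\le\beta(N)$. For $n\in\mathcal B$, form a product that contains $n_k$ factors $b_k$ when $n_k>0$, and $|n_k|$ factors $\overline{b_k}$ when $n_k<0$. Evaluate the factors on disjoint pairs of samples. Let $q$ be minus the imaginary part of the sum of these products.

This rule has order $2\beta(N)$. It satisfies the parity conditions, because changing the sign of a coordinate conjugates every factor. By Lemma 3,

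$$v(\theta)=-\sin4\theta\sum_{n\in\mathcal B}\prod_{k:\,n_k\ne0}x_k^{|n_k|}.$$

The sum is positive for every source in $\mathcal S_N$, by the definition of $\beta(N)$. Lemma 2 gives global convergence.

*Lower bound.* Let $m<2\beta(N)$ and assume parity and R1. Choose $K\subset\{1,\dots,N\}$ with gcd one such that every representation $\sum_{k\in K}n_kk=1$ has $\sum|n_k|\ge\beta(N)$. Apply Lemma 4(b) to $K$ and fix any interior point. Then $v$ has period $\pi/2$ and contains no frequency $\pm4$.

Put $\mathbf D=\mathrm{diag}(1,-1)$. Since $\mathbf R_{-\theta}=\mathbf D\mathbf R_\theta\mathbf D$, parity makes $v$ odd. Thus $v$ is a combination of the functions $\sin4j\theta$ with $j\ge2$, and

$$\int_0^{\pi/4}v(\theta)\sin4\theta\,d\theta=0 .$$

What follows is the simplest case of the Sturm–Hurwitz oscillation theorem. By R1, $v$ is negative just to the right of zero. The integral then forces $v(\theta_1)>0$ for some $\theta_1\in(0,\pi/4)$, and so $v(\frac\pi2-\theta_1)=-v(\theta_1)<0$. Between these two points the trigonometric polynomial $v$ has an isolated zero at which it passes from positive to negative values. By Lemma 2, this zero is a trap.

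*Bounds on $\beta(N)$.* Let $N\ge3$ be odd, and suppose $n(N-2)+n'N=1$. The integer $u=n+n'$ is nonzero by parity. We have $2n=uN-1$ and $2n'=1-u(N-2)$. Hence

$$|n|+|n'|\ge\tfrac12(N-1)+\tfrac12(N-3)=N-2 .$$

Since $\beta$ is nondecreasing, $\beta(N)\ge N-3$ for all $N$.

For the upper bound we adapt the reordering argument of Lambert [18]. The case $N=1$ is trivial, so let $N\ge2$. Given $K\subset\{1,\dots,N\}$ with gcd one, write $1$ as a sum of as few terms from $K\cup(-K)$ as possible, say $\ell$ terms. By minimality, no nonempty proper subcollection has sum $0$ or $\pm1$.

Order the terms as follows. Take a positive term when the current partial sum is at most $0$, and a negative term when it is at least $2$. Such a term is always available, because the total is $1$.

The partial sums with $0,1,\dots,\ell-1$ terms then lie in $[2-N,N]$. Any two of them differ by at least $2$. Hence $\ell\le N$. ∎
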